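# Minimax Limits of Single-Proxy Inference on a Homogeneous Odds Ratio under Confounded Outcome-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a latent factor drives treatment, outcome and selection, Li et al. (2022a) identify a conditional odds ratio from two proxies. We determine how far their treatment proxy can be dispensed with. We keep their homogeneity, selection and independence assumptions and allow a nonbinary treatment. We also require bounded bridge functions between cases and controls for every bounded function of the outcome proxy. This is automatic for a categorical confounder whose proxy has full rank in both groups. The proxy mechanism is unknown.

With $k$ latent classes, $k+1$ treatment levels in general position identify all odds ratios without a treatment proxy, whereas $k\ge2$ levels in general do not. For a continuous treatment and an arbitrary confounder, suppose that the treatment's characteristic function among controls, given the confounder, is bounded by $K\exp(-|\xi|^\alpha/K)$. A bounded log odds ratio function is then identified if $\alpha>1$, and need not be if $\alpha\le1$. For $\alpha>1$, the minimax rate is exactly $(\log n)^{-(1-1/\alpha)}$ over a class with bounded Lipschitz log odds ratios, an integer-valued proxy, and moment and density bounds. The lower bound needs no selection, no effect of the outcome on the proxy, and only $O(\log n)$ latent classes.

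**Keywords:** confounding bridge function; minimax lower bound; negative control; odds ratio; proximal causal inference.

## 1. Introduction

Proximal causal inference corrects for an unmeasured confounder by combining a treatment proxy with an outcome proxy (Miao et al., 2018; Cui et al., 2024). Each must be sufficiently informative about the confounder, and finding two such variables is often the hardest part of an application.

Methods using one proxy replace the other by further structure. Kuroki & Pearl (2014) and Vollmer et al. (2026) give results for a known proxy mechanism. Park et al. (2024) use a proxy for the untreated potential outcome, and Xu & Gretton (2025) assume a deterministic outcome. Miao et al. (2023) exploit a factor structure among several treatments. In measurement error models, Chen et al. (2008) and Schennach & Hu (2013) restrict an additive regression error. These approaches do not cover a binary outcome that may affect both the proxy and selection.

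Li et al. (2022a), building on Li et al. (2022b), treat that setting with two proxies. Assuming that the odds ratio does not vary with the confounder, they construct an estimator that is consistent when either of two bridge models is correct. Both routes use both proxies, as does their extension to polytomous treatments.

In this paper we ask what remains possible when the treatment proxy is weak or absent. Under a strengthened outcome bridge assumption, identification reduces to a property of the distribution of controls. For categorical variables we give an exact condition and, when cell probabilities and singular values are bounded below, matching bounds on the estimation error.

Our main result concerns a continuous treatment with Fourier decay of order $\alpha$ given the confounder. One proxy always suffices for identification if $\alpha>1$, but not if $\alpha\le1$. Over the regularity class of Section 2.4, the best possible rate for $\alpha>1$ is $(\log n)^{-(1-1/\alpha)}$. Smoother noise thus improves the rate, the reverse of what happens in deconvolution (Fan, 1991). To our knowledge, the threshold and the rate are new. Proofs appear in Section S1 of the Supplementary Material.

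## 2. Identification and estimation with one complete proxy

### 2.1 Notation and setup

Let $A$ be a treatment, $Y$ a binary outcome, $S$ a selection indicator and $U$ a latent confounder. Let $W$ be an outcome proxy and $Z$ a treatment proxy, which may be constant. Write $V=(A,Z)$. All variables take values in standard Borel spaces, and we work within a stratum of any measured covariates. The following conditions are those of Li et al. (2022a), written for a general treatment.

**Model 1 (Homogeneous odds ratio).** For an unknown bounded function $\beta_0$ and an unknown function $\eta_0$,
$$\operatorname{logit}P(Y=1\mid A,U)=\beta_0(A)+\eta_0(U).$$

**Assumption 1 (Selection).** The ratio $P(S=1\mid Y=1,A,U)/P(S=1\mid Y=0,A,U)$ is a positive function of $U$ alone.

**Assumption 2 (Proxies).** $W\perp A\mid U,Y,S$ and $Z\perp(Y,W,S)\mid A,U$.

Under consistency, latent ignorability and positivity, contrasts of $\beta_0$ are causal log odds ratios. From now on all probabilities are conditional on $S=1$. Bayes' rule gives, for some function $\eta$,
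$$\operatorname{logit}P(Y=1\mid V,U)=\beta_0(A)+\eta(U),\qquad W\perp V\mid U,Y.\tag{1}$$
Conversely, any law satisfying (1) satisfies Model 1 and Assumptions 1–2 with $S\equiv1$. We observe $n$ independent copies of $(V,Y,W)$.

### 2.2 The outcome bridge of Li et al. (2022a)

The outcome bridge of Li et al. (2022a) has conditional mean among controls equal to the outcome odds. Under (1) it can be taken to be $e^{\beta_0(a)}h(w)$, where $E\{h(W)\mid U,Y=0\}=e^{\eta(U)}$. They determine it through completeness of $Z$ within each treatment arm. We drop that completeness condition and ask more of $W$.

**Assumption 3 (Outcome bridge functions).** There is $\Gamma<\infty$ such that, for every bounded measurable $\psi$, there are $h^+$ and $h^-$ with $\|h^\pm\|_\infty\le\Gamma\|\psi\|_\infty$ and
$$\begin{aligned}
E\{h^+(W)\mid U,Y=0\}&=e^{\eta(U)}E\{\psi(W)\mid U,Y=1\},\\
E\{h^-(W)\mid U,Y=1\}&=e^{-\eta(U)}E\{\psi(W)\mid U,Y=0\}.
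\end{aligned}$$

Their bridge corresponds to the first equation with $\psi=1$. If $U$ has $k$ levels and both matrices $P(W\mid U,Y=y)$ have rank $k$, every function of $U$ is a conditional mean of a function of $W$, so Assumption 3 holds. For continuous $U$ it is a substantive strengthening. Example 2 gives cases in which it holds.

The *identified set* consists of all bounded $\beta$ arising from a law that satisfies (1) and Assumption 3 and reproduces the observed law. No restriction is placed on the latent space of that law. We call $\beta_0$ *identified* if $\beta(A)-\beta_0(A)$ is almost surely constant for every such $\beta$.

### 2.3 New identification results

Put $T_y\psi(V)=E\{I(Y=y)\psi(W)\mid V\}$, and let $\mathcal H_y$ be the range of $T_y$ on bounded measurable functions. A *multiplier* is a bounded function $m(A)$ with $m\mathcal H_0\subseteq\mathcal H_0$. Whether $m$ is a multiplier depends only on the observed law of the controls.

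**Theorem 1 (Identified set).** Suppose that (1) and Assumption 3 hold.

(a) Every $\beta$ in the identified set satisfies
$$\mathcal H_1=e^{\beta(A)}\mathcal H_0.\tag{2}$$
In particular, $\beta_0$ is identified if all multipliers are constant.

(b) Suppose also that $P\{(Y,W)\in\cdot\mid V\}\ge cP\{(Y,W)\in\cdot\}$ for some $c>0$. Then every bounded solution of (2) belongs to the identified set, and $\beta_0$ is identified only if all multipliers are constant.

For $U\in\{1,\dots,k\}$, let $\pi(v)$ be the vector of probabilities $P(U=u\mid V=v,Y=0)$. Let $\mathcal S(B)$ be the smallest linear subspace containing $\pi(V)$ almost surely on $\{A\in B\}$. Call $B$ a *splitting* if
$$0<P(A\in B)<1,\qquad \mathcal S(B)\cap\mathcal S(B^c)=\{0\}.$$

**Theorem 2 (Categorical confounder).** Suppose that (1) holds, $U$ has $k$ levels, $W$ has finitely many levels, and $P(W\mid U,Y=y)$ has rank $k$ for $y=0,1$.

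(a) If there is no splitting, $\beta_0$ is identified.

(b) If there is a splitting and all entries of $P(W\mid U,Y)$ are positive, $\beta_0$ is not identified, even among laws with $k$ classes and these rank conditions.

(c) Suppose in (b) that also $W\perp Y\mid U$, the values $\eta(u)$ are distinct, and the entries of $\pi$ are bounded away from zero. Then identification fails even when $W\perp Y\mid U$ is known.

The completeness of $Z$ for $U$ in Li et al. (2022a) makes every $\mathcal S(\{a\})$ equal to $\mathbb R^k$, which is much more than is needed. With no $Z$, the theorem has three consequences.

- If there are at least $k+1$ treatment levels and any $k$ of the vectors $\pi(a)$ are independent, there is no splitting, because the two dimensions sum to more than $k$.
- If the vectors $\pi(a)$ are independent, as is typical with at most $k$ levels, every nontrivial $B$ is a splitting.
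- If $A$ has a positive density on an interval and $\pi$ is continuous, there is no splitting. A continuous curve avoiding zero cannot pass between two subspaces that meet only at zero while staying in their union.

The linear algebra behind part (a) is that of the fundamental theorem of projective geometry. It is also known in blind gain calibration, where absence of a splitting appears as a non-decomposability condition; see Balzano & Nowak (2007), Y. Li et al. (2015) and references there.

We next allow an arbitrary confounder, with a real-valued treatment and no $Z$.

**Assumption 4 (Smoothness of order $\alpha>0$).** Almost surely, for all real $\xi$,
$$|E(e^{i\xi A}\mid U,Y=0)|\le K\exp(-|\xi|^\alpha/K).$$

A conditionally normal treatment, with any mean function and a variance bounded below, satisfies this with $\alpha=2$. Additive stable noise of index $\alpha$ satisfies it with that index.

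**Theorem 3 (Identification threshold).** Let $V=A$.

(a) Under (1) and Assumptions 3–4 with $\alpha>1$, $\beta_0$ is identified. Competing laws need not satisfy Assumption 4.

(b) For every $\alpha\le1$ and sufficiently large $K$, two laws satisfying (1) and Assumptions 3–4 have the same observed law, although $\beta_0$ is zero in one and nonconstant in the other. Both satisfy $W\perp(A,Y)\mid U$.

### 2.4 Estimation and lower bounds

First let $V$ be categorical, let $U$ and $W$ have $k$ levels, and set $\beta_0(a_0)=0$ at a reference level. Let $M_y$ be the matrix with entries $P(V=v,Y=y,W=w)$, and let $\Pi$ be the orthogonal projection onto the column space of $M_0$. For a function $g$ of the treatment, let $D_g$ be diagonal with entry $g(a)$ at $v=(a,z)$. Since $\Pi^2=\Pi=\Pi^T$,
$$\mathcal E(g):=\|(I-\Pi)D_g\Pi\|_F^2=\frac12\sum_{v,v'}\Pi_{vv'}^2\{g(a)-g(a')\}^2.\tag{3}$$
For $a\ne a_0$, define $\rho(a)\in(0,\infty]$ by
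$$1/\rho(a)=\min\{\mathcal E(g):g(a_0)=0,\ g(a)=1\}.$$
This is the effective resistance between $a_0$ and $a$ in a network determined by the controls.

Let hats denote empirical versions. Choose $\hat x$ to minimize $\|(I-\hat\Pi)D_x\hat M_1\|_F$ subject to $x(a_0)=1$ and $K^{-2}\le x\le K^2$, and put $\hat\beta=-\log\hat x$.

**Theorem 4 (Categorical treatment).** Suppose that (1) holds in this setting, and that all cell probabilities of $(U,V,Y,W)$ and the $k$th singular values of $M_0$ and $M_1$ are at least $1/K$. Put $r_n=\min[1,\{\rho(a)/n\}^{1/2}]$. There are $c,C>0$, depending only on $K$, with the following properties.

(a) $E|\hat\beta(a)-\beta_0(a)|\le Cr_n$.

(b) There is a second law, with the same control distribution and satisfying the same conditions with $2K$, such that every estimator of $\beta_0(a)$ has mean absolute error at least $cr_n$ under one of the two laws.

For a continuous treatment with no $Z$, let $p_0$ be the density of $P(A\in\cdot,Y=0)$. Let $\mathcal P(\alpha,K)$ consist of the laws satisfying (1), Assumption 3 with $\Gamma\le K$, and Assumption 4, for which
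$$\beta_0(0)=0,\qquad\|\beta_0\|_\infty\le K,\qquad\operatorname{Lip}(\beta_0)\le K,\qquad p_0\ge1/K\ \text{on }[0,1].$$
Let $\mathcal P^*(\alpha,K)$ be the subclass in which $W$ is integer-valued and $E(|A|+|W|)\le K$.

**Theorem 5 (Minimax rate).** Let $\alpha>1$. Constants below depend on $\alpha$ and $K$.

(a) If two members of $\mathcal P(\alpha,K)$ have observed laws within $L^1$ distance $\varepsilon\in(0,1/2]$, their log odds ratio functions satisfy
$$\sup_{a\in[0,1]}|\beta(a)-\beta'(a)|\le C\{\log(1/\varepsilon)\}^{-(1-1/\alpha)}.$$

(b) For $K$ sufficiently large depending on $\alpha$, and $n\ge2$,
$$\inf_{\hat\beta}\sup_{\mathcal P^*(\alpha,K)}E|\hat\beta(1)-\beta_0(1)|\asymp(\log n)^{-(1-1/\alpha)}.$$
The same rate holds for supremum loss on $[0,1]$.

(c) The lower bound persists when $S\equiv1$, $W\perp(A,Y)\mid U$, and $P(W\mid U)$ is an invertible matrix of order $O(\log n)$.

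Integer values and moments are used only to estimate the observed density at a polynomial $L^1$ rate. The upper bound holds on any dominated subclass where that is possible. For $\alpha\le1$ and large $K$, the two laws of Theorem 3(b) belong to $\mathcal P^*(\alpha,K)$, so the minimax risk does not tend to zero.

## 3. Examples

**Example 1 (One binary proxy and three doses).** Let $U$ and $W$ be binary, under the rank conditions of Theorem 2, and let $A\in\{0,1,2\}$. Write $o(a)$ for the observed outcome odds and $r_y(a)=P(W=1\mid A=a,Y=y)$. If the three values $r_0(a)$ are distinct, then
$$e^{\beta_0(1)-\beta_0(0)}=\frac{o(1)}{o(0)}\times\frac{r_1(2)-r_1(1)}{r_0(2)-r_0(1)}\times\frac{r_0(2)-r_0(0)}{r_1(2)-r_1(0)}.$$
Indeed, row $a$ of $M_1$ equals $e^{\beta_0(a)}$ times row $a$ of $M_0$ times a fixed invertible matrix. Take determinants of the row pairs $(1,2)$ and $(0,2)$ and divide.

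**Example 2 (Bridges for a continuous confounder).** Let $\eta$ be bounded and suppose $P(W=U\mid U,Y)\ge p>1/2$, with arbitrary errors otherwise. Each conditional expectation operator has the form $pI+(1-p)Q$ with $Q$ a Markov operator. It has an inverse of norm at most $(2p-1)^{-1}$ on bounded functions, so Assumption 3 holds on any latent space.

It also holds when $W$ is $U$ plus independent standard Laplace noise and $\eta$ and its first two derivatives are bounded. The conditional means of bounded functions are then exactly the functions $g\in W^{2,\infty}(\mathbb R)$, with preimage $g-g''$. Multiplication by $e^{\pm\eta}$ is bounded on this space.

**Example 3 (A normal treatment).** Theorem 5(a) is already sharp for normal noise. In the first law, let $U\sim N(0,1)$, $A\mid U\sim N(U,1)$ and $W=U$, and let $Y$ be an independent fair coin. For $T\ge1$, let $\delta=1/T$ and let $[x]$ denote $x$ clipped to $[-T,T]$. The second law has the same controls, with
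$$\beta'(a)=\delta[a],\qquad\eta'(u)=\delta^2-2\delta[u+\delta],\qquad W=U+\delta Y.$$
Its bridges are weighted shifts, with $\Gamma\le e^3$. Before normalization, the ratio of the observed case densities is
$$\exp\{\delta([a]-a)+2\delta(w-[w])\}.$$
This equals one on $[-T,T]^2$. The observed laws are therefore within $Ce^{-cT^2}$, although $\beta'(1)=1/T$.

## 4. Extensions

Assumption 2 and homogeneity of the odds ratio in the selected sample also give (1) with $(A,Z)$ and $(Y,W)$ interchanged. With the remaining assumptions interchanged accordingly, our results apply to a binary treatment, a polytomous or continuous outcome, and a single treatment proxy.

Three questions remain open. Assumption 3 can fail for a Gaussian proxy of a continuous confounder, and we give no rate in that case. Theorem 3(b) concerns the whole class with $\alpha=1$, and does not decide particular families such as Cauchy noise. Finally, the estimator in Theorem 5 searches over the model, and we do not provide an efficient algorithm for it.

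# Supplementary Material

## S1. Proofs of theorems

We use Le Cam's two-point inequality. If a parameter equals $\tau$ under $P$ and $\tau'$ under $P'$, every estimator has mean absolute error at least
$$\tfrac12|\tau-\tau'|\{1-\operatorname{TV}(P^n,P'^n)\}\tag{S1}$$
under one of them. In the proofs, primes label alternatives and never denote derivatives.

### S1.1 Proof of Theorem 1

By (1), $P(Y=1\mid V,U)=e^{\beta_0(A)+\eta(U)}P(Y=0\mid V,U)$, and the law of $W$ given $(V,U,Y)$ does not involve $V$. Averaging Assumption 3 over $U$ therefore gives
$$T_1\psi=e^{\beta_0}T_0h^+,\qquad T_1h^-=e^{\beta_0}T_0\psi.\tag{S2}$$
This proves (2) for $\beta_0$, and likewise for every $\beta$ in the identified set. Hence $e^{\beta_0-\beta}$ is a multiplier, proving (a).

For (b), let $\beta$ be a bounded solution of (2). We use the odds ratio factorization of Chen (2007), setting $dQ\propto e^{-Y\beta(A)}dP$. Write $Q_v$ and $\bar Q$ for the conditional and marginal laws of $(Y,W)$ under $Q$, and $\lambda$ for the law of $V$. Since $\beta$ is bounded, $Q_v\ge2\epsilon\bar Q$ for some $\epsilon\in(0,1/2)$.

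Draw $U\sim\lambda$. Given $U=u$, draw independently
$$V\sim(1-\epsilon)\delta_u+\epsilon\lambda,\qquad(Y,W)\sim\frac{Q_u-\epsilon\bar Q}{1-\epsilon}.$$
The law of $(V,Y,W)$ is $\lambda(dv)(Q_v-\epsilon\bar Q)+\epsilon\lambda(dv)\bar Q=Q$. Reweighting the full law by $e^{Y\beta(A)}$ thus reproduces $P$. The reweighted law satisfies treatment positivity and (1), with $e^{\eta(U)}$ equal to the odds of $Y$ given $U$ before reweighting.

The identity $T_1\psi=e^\beta T_0h$ says that $Y\psi(W)-(1-Y)h(W)$ has mean zero under almost every $Q_v$. It then has mean zero under $\bar Q$, and hence given $U$ before reweighting. Thus (2) supplies both bridge equations.

For the uniform bound $\Gamma$, note that $T_1$ and $e^\beta T_0$ are bounded operators from a Banach space into $L^\infty$, with the same range. By the closed graph theorem, their quotient norms on this range are equivalent.

Finally, a multiplier $m$ acts boundedly on $\mathcal H_0$ in its quotient norm, again by the closed graph theorem. For small $t$, the function $1+tm$ is bounded away from zero and acts invertibly. Then $\beta_0-\log(1+tm)$ solves (2), so a nonconstant multiplier precludes identification. ∎

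### S1.2 Proof of Theorem 2

Let $G_y$ have entries $e^{y\eta(u)}P(W=w\mid U=u,Y=y)$. As a row vector in $w$, the observed law is
$$P(dv,y,\cdot)=P(dv,Y=0)\,e^{y\beta_0(a)}\pi(v)^TG_y.\tag{S3}$$
Since $G_0$ has rank $k$, $\mathcal H_0=\{P(Y=0\mid V)\pi(V)^Tg:g\in\mathbb R^k\}$.

A multiplier therefore satisfies $m(A)\pi(V)^T=\pi(V)^TL$ almost surely for some matrix $L$. As $\pi\ne0$, the values of $m$ are eigenvalues of $L$, and $\pi^T$ lies in the corresponding left eigenspace. Distinct eigenspaces are independent. If $m$ is nonconstant, any level set of positive probability is therefore a splitting. Theorem 1(a) now proves (a).

Conversely, a splitting $B$ gives a matrix $L$ with $\pi^TL=I(A\in B)\pi^T$. Replace $G_1$ by $(I+tL)G_1$ and $e^{\beta_0(a)}$ by $e^{\beta_0(a)}/\{1+tI(a\in B)\}$. Expression (S3) is unchanged. For small $t>0$ the new matrix is positive and of rank $k$. Its row sums define $e^\eta$, and its normalized rows define the proxy law among cases. This proves (b).

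In (c), $G_1=\Lambda G_0$, where $\Lambda$ is diagonal with distinct positive entries. For small $t$, write $(I+tL)\Lambda=O\Lambda'O^{-1}$, with $\Lambda'$ positive diagonal and $O\to I$ as $t\to0$. Rescale the columns so that $O\mathbf1=\mathbf1$, which preserves this limit. Then $\pi^TO$ is a positive probability vector and $O^{-1}G_0$ is a positive stochastic matrix. Using these, the outcome odds $\Lambda'$, and the modified $\beta_0$ again leaves (S3) unchanged. ∎

### S1.3 The least favourable laws

The construction starts from two binary-class models that agree when their proxy matrices may depend on $x^2$, where $x$ is a function of the treatment. A second latent coordinate then absorbs that dependence.

**Lemma S1.** For small $t>0$ there are row vectors $b(x),b'(x)$ of polynomials of degree at most three, $2\times2$ matrix polynomials $\Psi(r),\Psi'(r)$ of degree at most two, and constant diagonal matrices $\Lambda,\Lambda'$ such that
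$$b(x)\Lambda^y\Psi(x^2)=\Big(\frac{1-tx}{1+tx}\Big)^yb'(x)(\Lambda')^y\Psi'(x^2),\qquad y=0,1,\quad|x|\le\tfrac12.\tag{S4}$$
As $t\to0$, coefficientwise, $b,b'\to(1,1+x)$, $\Psi,\Psi'\to I$, and $\Lambda,\Lambda'\to\operatorname{diag}(1,2)$.

*Proof.* Define
$$J=\begin{pmatrix}0&r\\1&0\end{pmatrix},\qquad\Phi=\begin{pmatrix}1&1\\-t(3+t)&2\end{pmatrix},$$
$$\Phi'=(I+tJ)(I-tJ)^{-1}\Phi=\frac{(1+t^2r)I+2tJ}{1-t^2r}\,\Phi.$$
We have $\det\Phi'=\det\Phi=(1+t)(2+t)$ and
$$\operatorname{tr}\Phi'=\frac{3(1+t^2r)+2t\{1-t(3+t)r\}}{1-t^2r}=3+2t.$$
The eigenvalues of $\Phi'$ therefore do not depend on $r$; put $\Lambda'=\operatorname{diag}(1+t,2+t)$.

Let $O_*$ have columns $v_1=(1,0)^T$ and $v_2=(1,1)^T$, the eigenvectors at $t=0$. For small $t$, $\Phi O=O\Lambda$ with $O\to O_*$ and $\Lambda\to\operatorname{diag}(1,2)$. Let $O'(r)$ have columns
$$(1-t^2r)\{(2+t)I-\Phi'\}v_1,\qquad(1-t^2r)\{\Phi'-(1+t)I\}v_2.$$
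This matrix is affine in $r$ and tends to $O_*$. By the Cayley–Hamilton theorem, $\Phi'O'=O'\Lambda'$. With $d(r)=\det O'(r)$, set
$$b=(1,x)O,\quad b'=(1,x)O'(x^2),\quad\Psi=d\,O^{-1}O_*,\quad\Psi'=\operatorname{adj}(O')O_*.$$
At $r=x^2$,
$$b\Lambda^y\Psi=d\,(1,x)\Phi^yO_*,\qquad b'(\Lambda')^y\Psi'=d\,(1,x)(\Phi')^yO_*.$$
Since $(1,x)J=x(1,x)$, identity (S4) follows. ∎

**Lemma S2.** There are constants $t\in(0,1)$ and $C$ such that, for every $N\in\{1,2,\dots,\infty\}$ and $\omega\in(0,1]$, two laws satisfying (1) have the following properties.

(i) Their log odds ratio functions are $\beta=0$ and
$$\beta'(a)=\log\frac{2-t\sin\omega a}{2+t\sin\omega a}.$$

(ii) In both, $W\perp(A,Y)\mid U$, and $P(W\mid U)$ has order $2(N+1)$ and is invertible on bounded sequences. Also $\Gamma\le C$, $p_0\ge1/C$ on $[0,1]$, $W$ is integer-valued, and $E(|A|+|W|)\le C$.

(iii) The observed laws are within $L^1$ distance $C4^{-N}$.

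(iv) If $(j\omega)^\alpha\le j$ for all integers $1\le j\le N$, Assumption 4 holds with a constant depending only on $\alpha$.

*Proof. Step 1: multiplication by $r$.* Put $x=\sin(\omega a)/2$ and $r=x^2\le1/4$. Let $f$ be the row vector with $f_0=1$ and $f_j=1+r^j$ for $1\le j\le N$.

Let $e_j$ denote the coordinate vectors. Define $L$ to have column $0$ equal to $e_1-e_0$, and column $j$ equal to $e_1-2e_0+e_{j+1}$ for $1\le j<N$. If $N$ is finite, let column $N$ be $e_1-e_0$. Then
$$rf=fL+r^{N+1}e_N^T,\tag{S5}$$
with no remainder if $N=\infty$.

Give index $j$, and likewise each pair $u=(i,j)$ with $i\in\{1,2\}$, the weight $\mu=2^{-j}$. We use the submultiplicative norm
$$\|M\|=\max\Big\{\sup_w\sum_u|M_{uw}|,\ \sup_u\sum_w|M_{uw}|\mu_w/\mu_u\Big\}.$$
Direct summation gives $\|L\|\le4$.

*Step 2: nonnegative proxy matrices.* For $\Psi(r)=\sum_l\Psi_lr^l$, write $\sum_l\Psi_l\otimes L^l=I+\Delta$, and define $\Delta'$ similarly. Put $D=2(|\Delta|+|\Delta'|)$, with entrywise absolute values.

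By Lemma S1, we can fix $t$, independently of $N$ and $\omega$, so that $\|D\|\le1/2$, the entries of $b,b'$ lie in $[1/4,2]$, and the diagonal entries of $\Lambda,\Lambda'$ lie in $[1/2,3]$. Set
$$G_*=\sum_{l\ge0}D^l\operatorname{diag}(\mu),\qquad G=(I+\Delta)G_*,\qquad G'=(I+\Delta')G_*.$$
Entrywise, $DG_*\le G_*$, so both $G$ and $G'$ lie between $G_*/2$ and $3G_*/2$. Row $u$ of $G_*$ has sum in $[\mu_u,2\mu_u]$, and column $w$ has sum at most $2\mu_w$.

By Neumann series, $G$ and $G'$ map bounded sequences bijectively onto $\{g:\sup_u|g_u|/\mu_u<\infty\}$. Their norms and those of their inverses are bounded uniformly in $N$.

*Step 3: the laws.* Fix a strictly positive continuous density $\varphi$ with finite first absolute moment and Fourier transform supported in $[-1,1]$. One choice is proportional to $\operatorname{sinc}^4(a/4)+\operatorname{sinc}^4(a/4+1)$, where $\operatorname{sinc}z=\sin z/z$. For $u=(i,j)$, define
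$$p(a,u,y,w)\propto\varphi(a)\,b_i(x)f_j(r)\,\{e^{\beta(a)}\Lambda_{ii}\}^y\,G_{uw},$$
and define $p'$ using the primed quantities. The normalizing constants are bounded above and away from zero.

These laws satisfy (1), treatment positivity and $W\perp(A,Y)\mid U$. The bridges are $h^\pm=G^{-1}(\Lambda^{\pm1}\otimes I)G\psi$, and similarly for $p'$. Code the proxy value $(i,j)$ by $2j+i$. The bounds in Step 2 give (i) and (ii).

*Step 4: distance.* Summing over $u$, the unnormalized observed density is
$$\varphi e^{y\beta}\{(b\Lambda^y)\otimes f\}(I+\Delta)G_*.$$
By (S5) and $\|L\|\le4$, every entry of $fL^l-r^lf$ is $O(4^{-N})$ for $l\le2$. The entries of $G_*$ have bounded total sum. Hence this density is within $L^1$ distance $C4^{-N}$ of
$$\varphi e^{y\beta}[\{b\Lambda^y\Psi(r)\}\otimes f]G_*.$$
By (S4), the last expression is the same for both laws. Normalization changes the distance bound by a constant factor, proving (iii).

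*Step 5: smoothness.* Given $U=(i,j)$ and $Y=0$, the treatment density is proportional to $\varphi b_if_j$, whose integral is at least $1/4$. The Fourier transform of $\varphi b_i$ vanishes for $|\xi|>4$. That of $\varphi b_ir^j$ vanishes for $|\xi|>4+2j\omega$ and is at most $2\cdot4^{-j}$ in modulus.

Wherever the characteristic function is nonzero with $|\xi|>4$, we therefore have
$$j\ge(j\omega)^\alpha\ge\{(|\xi|-4)/2\}^\alpha,$$
and its modulus is at most $8\cdot4^{-j}$. The same holds for $p'$. This proves (iv). ∎

### S1.4 Proof of Theorem 3

For bounded $h$, the measure $E\{(1-Y)h(W);A\in\cdot\}$ has Fourier transform
$$E\{(1-Y)h(W)E(e^{i\xi A}\mid U,Y=0)\}.$$
By Assumption 4, it has a continuous density $H[h]$ satisfying
$$|\widehat{H[h]}(\xi)|\le K\|h\|_\infty e^{-|\xi|^\alpha/K}.\tag{S6}$$
For $\alpha>1$, Fourier inversion extends $H[h]$ to an entire function with $|H[h](z)|\le C_z\|h\|_\infty$. We adapt the classical argument that a Fock space has only constant multipliers (Zhu, 2012).

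Let $\beta$ belong to the identified set and put $m=e^{\beta_0-\beta}$. Applying (S2) alternately under the two laws gives $h_0=1,h_1,\dots$ and a constant $D$ with
$$\|h_j\|_\infty\le D^j,\qquad H[h_j]=m^jp_0\quad\text{almost everywhere}.$$
The identity $H[h_1]^j=H[h_j]p_0^{j-1}$ extends to $\mathbb C$. Wherever $p_0(z)\ne0$, taking $j$th roots and letting $j\to\infty$ yields $|H[h_1](z)/p_0(z)|\le D$. The singularities of this ratio are removable, and Liouville's theorem makes it constant. This proves (a).

For (b), apply Lemma S2 with $N=\infty$ and $\omega=1$, noting that $j^\alpha\le j$. ∎

### S1.5 Proof of Theorem 4

Put $\theta=e^{\beta_0}$. The bound on cell probabilities bounds all dimensions and gives $K^{-2}\le\theta\le K^2$. By (S3),
$$M_1=D_\theta M_0\Phi,\qquad\Phi=G_0^{-1}G_1.$$
The singular value conditions bound $\Phi$, $\Phi^{-1}$ and the pseudoinverse $M_0^+$.

Let $\delta=\|\hat M_0-M_0\|_F+\|\hat M_1-M_1\|_F$, so that $E\delta\le Cn^{-1/2}$. We have $\|\hat\Pi-\Pi\|_F\le C\delta$. For small $\delta$ this follows from $\Pi=M_0(M_0^TM_0)^{-1}M_0^T$, and otherwise from boundedness.

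The empirical criterion is thus uniformly within $C\delta$ of its population version, which vanishes at $x=1/\theta$. For $m=\hat x\theta$, it follows that $\|(I-\Pi)D_mM_0\Phi\|_F\le C\delta$, and so $\mathcal E(m)\le C\delta^2$.

Since $m(a_0)=1$, for finite $\rho(a)$ we obtain $|m(a)-1|\le C\rho(a)^{1/2}\delta$. Also $m\in[K^{-4},K^4]$ and $\hat\beta-\beta_0=-\log m$. This proves (a).

For (b), let $g$ attain $1/\rho(a)$. By (3), clipping allows us to take $0\le g\le1$. Put $L=M_0^+D_gM_0$. Keep the controls unchanged and set
$$\theta'=\theta/(1+tg),\qquad G_1'=G_0(I+tL)\Phi.$$
For $0<t\le c$, normalization gives a law satisfying the stated conditions with $2K$. Before normalization,
$$M_1-M_1'=tD_{\theta'}(I-\Pi)D_gM_0\Phi,$$
whose norm is at most $Ct\rho(a)^{-1/2}$. The chi-squared divergence between the observed laws is therefore at most $Ct^2/\rho(a)$.

Take $t=cr_n$ with $c$ small enough that the product laws are within total variation $1/2$. The parameters differ by $\log(1+t)$, so (S1) applies. ∎

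### S1.6 Proof of Theorem 5

**Part (a).** We may assume that $\varepsilon$ is small, since the functions are bounded. Put $\ell=\log(1/\varepsilon)$ and $m=e^{\beta-\beta'}$. We show that $e^{ism}p_0$ has little high-frequency content for $s$ of order $\ell$, which forces $m$ to vary slowly. Studying a function through its imaginary exponentials is an idea familiar from Beurling & Helson (1953).

*Step 1: iteration of the bridges.* Let $\nu_yh$ be the measure $E\{I(Y=y)h(W);A\in\cdot\}$ under the first law, and define $\nu_y'h$ under the second. Given real bounded $h$, (S2) supplies $\psi$ and $\tilde h$ with
$$\nu_1\psi=e^\beta\nu_0h,\qquad\nu_1'\psi=e^{\beta'}\nu_0'\tilde h,$$
where $\|\psi\|_\infty\le K\|h\|_\infty$ and $\|\tilde h\|_\infty\le K^2\|h\|_\infty$. Consequently
$$m\nu_0h-\nu_0\tilde h=e^{-\beta'}(\nu_1-\nu_1')\psi+(\nu_0'-\nu_0)\tilde h.$$
Choose $D\ge\max(e^{2K},Ke^K+K^2)$, and let $H[\cdot]$ refer to the first law. Starting from $h_0=1$, induction gives
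$$\|h_j\|_\infty\le D^j,\qquad\|m^jp_0-H[h_j]\|_1\le jD^j\varepsilon.$$

Set $s=\ell/(4D)$, $h=\sum_{j\ge0}(is)^jh_j/j!$, $H=H[h]$ and $g=e^{ism}p_0$. Then
$$\|h\|_\infty\le\varepsilon^{-1/4},\qquad\|g-H\|_1\le Dse^{Ds}\varepsilon\le\varepsilon^{1/2}.$$

*Step 2: uniform approximation.* By (S6), $p_0$ is bounded and Lipschitz, and $\operatorname{Lip}(H)\le C\varepsilon^{-1/4}$. Since $m$ is Lipschitz, $g$ obeys the same bound. Every integrable Lipschitz function $q$ on $\mathbb R$ satisfies $\|q\|_\infty^2\le\operatorname{Lip}(q)\|q\|_1$. Hence
$$\|g-H\|_\infty\le C\varepsilon^{1/8},\qquad\|H\|_\infty\le C.$$

*Step 3: a sharper Lipschitz bound.* Put $R=(2K\ell)^{1/\alpha}$. For $|\xi|\ge R$, (S6) gives
$$|\hat H(\xi)|\le K\varepsilon^{3/4}e^{-|\xi|^\alpha/(2K)}.$$
Take a Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$, and let $\kappa_R(a)=R\kappa(Ra)$. Then $\operatorname{Lip}(\kappa_R*H)\le CR\|H\|_\infty$, while Fourier inversion gives $\operatorname{Lip}(H-\kappa_R*H)\le C$. Thus $\operatorname{Lip}(H)\le CR$.

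*Step 4: recovery of the phase.* Since $p_0\ge1/K$ on $[0,1]$, Steps 2 and 3 imply
$$|e^{ism(a_1)}-e^{ism(a_2)}|\le C(R|a_1-a_2|+\varepsilon^{1/8}),\qquad a_1,a_2\in[0,1].$$
Divide $[0,a]$ into $O(s)$ intervals on each of which $sm$ varies by at most one. Use $|e^{iz}-1|\ge|z|/2$ for real $|z|\le1$ and sum over these intervals. Since $m(0)=1$,
$$s|m(a)-1|\le C(R+s\varepsilon^{1/8})\le CR.$$
As $m\ge e^{-2K}$, we conclude that $|\beta(a)-\beta'(a)|\le CR/s\le C\ell^{1/\alpha-1}$.

**Upper bound in (b).** By (S2) and (S6), applied to indicators of proxy values, the observed densities in $\mathcal P^*(\alpha,K)$ are uniformly Lipschitz in $a$. A histogram $\tilde p$ on $|a|,|w|\le T$, with bin width $b$ in $a$, satisfies
$$E\|\tilde p-p\|_1\le C\{T^{-1}+T^2b+T(nb)^{-1/2}\}.$$
The three terms bound the tail mass, approximation error and sampling error. Taking $T=n^{1/7}$ and $b=T^{-3}$ gives $Cn^{-1/7}$.

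Fix a countable family in $\mathcal P^*(\alpha,K)$ whose observed densities are $L^1$-dense in those of the class. Select its first member whose distance from $\tilde p$ is within $1/n$ of the infimum, and report that member's log odds ratio function.

Its observed density is within $2\|\tilde p-p\|_1+1/n$ of $p$. By Markov's inequality, this is at most $n^{-1/14}$ except with probability $O(n^{-1/14})$. Part (a) and boundedness give the upper bound under supremum loss. Any other polynomial density estimation rate gives the same conclusion.

**Lower bounds in (b) and (c).** Apply Lemma S2 with
$$N=\lceil\log_2n\rceil+N_0,\qquad\omega=N^{-(1-1/\alpha)},$$
where $N_0$ is a sufficiently large constant. For $j\le N$, we have $(j\omega)^\alpha=j^\alpha N^{1-\alpha}\le j$. Both laws therefore belong to $\mathcal P^*(\alpha,K)$ for large $K$, and have the properties in (c).

Their $n$-fold products are within total variation $Cn4^{-N}\le1/2$, while
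$$|\beta'(1)-\beta(1)|\ge t\sin\omega\ge t\omega/2.$$
Inequality (S1) gives the lower bound $c(\log n)^{-(1-1/\alpha)}$. ∎
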